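\documentclass[onecolumn,prl,aps,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Exactly Solvable Anharmonic Information Engines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact maximum power of a large class of overdamped information engines with rigid anharmonic traps. The force on the particle is monitored through white noise of constant strength, so the control problem is both nonlinear and partially observed. We show that a linear feedback law preserves a Bayesian posterior which is a Boltzmann distribution at a reduced temperature $sT$, with $s$ independent of the trap. For smooth, uniformly convex traps in any dimension, with bounded derivatives of order two and higher, this law maximizes the steady-state power among all causal policies and at every transport velocity, provided that $(1-s)\A\le1$. Here $\A$ is an explicit anharmonicity number, inversely proportional to the trap intensity, and the constant $1$ cannot be raised. In any confining trap of bounded curvature, convex or not, the same law saturates a second law at temperature $sT$. For the one-dimensional log-cosh trap no smallness condition is needed, and we optimize in closed form over both the control and all adaptive white-noise sensors, priced per unit of information. Finally, we solve the problem without transport for a costly perfect sensor, in every symmetric convex one-dimensional trap that softens away from its center.
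\end{abstract}

\maketitle

\textbf{Introduction.}

A feedback controller can turn knowledge of thermal fluctuations into work, up to a limit set by the information it gathers \cite{sagawa,parrondo}. Colloidal experiments now do this routinely \cite{toyabe,saha21}, including with controllers that filter a noisy signal in real time \cite{saha22}. In a typical engine the shape of the trap is given, and the controller decides only where to put it.

For a harmonic trap the best decisions are well understood. Optimal protocols are known without feedback \cite{schmiedl}, after one or repeated measurements \cite{abreu,bauer}, and under continuous noisy observation \cite{sandberg,taghvaei}. Panizon \cite{panizon} made the measurement itself a costly control and solved the resulting Partially Observable Markov Decision Process (POMDP). In his solution a perfect sensor fires periodically, while a variable-precision sensor holds the posterior variance fixed and acts as an ``information thermostat''. Experiments \cite{reinalter} and work on active particles \cite{stutzer} have followed.

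All these solutions use linear dynamics and Gaussian beliefs. In an anharmonic trap the belief is in general an infinite-dimensional object, and the position of the trap affects what will be learned later (the dual effect of control \cite{barshalom}). Panizon therefore identifies anharmonicity as a point where the analytical solution breaks down and numerical methods must take over. Mottes and Brenner \cite{mottes} express a similar expectation for a model with stepwise equilibration.

The available nonlinear results address other questions. Optimal transport gives optimal protocols when the whole force field can be designed \cite{kamijima}. Trap shapes have been compared for a threshold ratchet with perfect observation \cite{saha21}. General bounds relate performance to information \cite{taghvaei,leighton}. Leighton \emph{et al.} \cite{leighton} saturate their bound for state-independent or linear passive dynamics, and describe the state-dependent case as generally intractable. To the best of our knowledge, no optimal policy has been established for an engine with a rigid anharmonic trap under continuous noisy observation.

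In this work we show that the information thermostat extends exactly to anharmonic traps. The key is to regard the harmonic sensor as a sensor of \emph{force}. Force and position readings are equivalent in a harmonic trap, and force is the quantity that optical tweezers obtain from the momentum of the deflected light \cite{smith}. With this sensor, a linear feedback preserves a cold Boltzmann posterior whatever the shape of the trap (Theorem~1). Our main result is that this policy is globally optimal in smooth, uniformly convex traps, under an explicit condition with a sharp constant (Theorem~2). Every such trap meets the condition once it is intense enough.

We then derive a second law at the temperature of the posterior (Theorem~3). We also solve two joint problems of measurement and control: white-noise sensors in the log-cosh trap (Theorem~4), and the perfect on/off sensor in symmetric softening traps without transport (Theorem~5). All proofs are in the Appendices.

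\vspace{12pt}
\textbf{Model and Admissible Policies.}
We use units in which $k_BT=\gamma=1$, where $\gamma$ is the friction coefficient. A particle at $x_t\in\mathbb R^d$ feels the potential $U(x-\lambda_t)$, with $\lambda_0=0$, and we write $y_t=x_t-\lambda_t$. Throughout, $U\ge0$ is $C^2$, has bounded Hessian $\nabla^2U$, and grows at least linearly at infinity. The particle and the measurement record $z_t$ obey
\begin{equation}\label{eq:model}
dx_t=-\nabla U(y_t)\,dt+\sqrt2\,dB_t,\qquad dz_t=H_t(x_t)\,dt+r^{-1/2}\,dB'_t ,
\end{equation}
with independent Brownian motions $B,B'$. Unless stated otherwise we use the \emph{force sensor} $H_t(x)=\nabla U(x-\lambda_t)$, with a constant precision $r>0$. The initial density $\rho_0$ has a finite second moment and satisfies $\int\rho_0|\ln\rho_0|<\infty$.

We call a quantity \emph{causal} if it is a progressively measurable functional of the record and of a random seed independent of $x_0,B,B'$. A \emph{policy} is a causal $\lambda_t$ on $[0,t_f]$, together with a (weak) solution of Eq.~\eqref{eq:model}, such that $\sup_t\E|\lambda_t|^2<\infty$. Jumps, nonlinear processing and unlimited memory are all allowed.

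The first law gives the mean work \emph{extracted} from the trap:
\begin{equation}\label{eq:work}
\W=\E\int_0^{t_f}h(y_t)\,dt-\E U(y_{t_f})+\E U(x_0),\qquad h=\Delta U-|\nabla U|^2 .
\end{equation}
Here $h$ is the rate of heat absorption. By It\^o's formula, Eq.~\eqref{eq:work} is the mean sum of the potential energy drops when the trap moves by jumps, as in Ref.~\cite{panizon}. For the continuous feedback below it equals $\E\int\nabla U\circ d\lambda$.

The information gathered is the directed information, or transfer entropy, from the particle to the record \cite{weissman}:
\begin{equation}\label{eq:info}
\I=\frac r2\,\E\int_0^{t_f}|H_t(x_t)-\hat H_t|^2dt ,
\end{equation}
where $\hat H_t$ is the conditional mean of $H_t(x_t)$ given the seed and the record up to time $t$. Below, ``const'' denotes a number independent of $t_f$ and of the policy.

\vspace{12pt}
\textbf{The Boltzmann Thermostat.}
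Define $s\in(0,1)$ by
\begin{equation}\label{eq:s}
r=\frac{2(1-s)}{s^2},\qquad\text{that is,}\qquad s=\frac{2}{1+\sqrt{1+2r}} .
\end{equation}
Let $v$ be a velocity for which $U(y)+v\cdot y$ grows at least linearly. We write $\langle\cdot\rangle$ for averages in the density
\begin{equation}\label{eq:pi}
\pi(y)\propto\exp\big[-(U(y)+v\cdot y)/s\big].
\end{equation}
The \emph{thermostat} is the policy
\begin{equation}\label{eq:law}
d\lambda_t=v\,dt+rs\,(dz_t+v\,dt).
\end{equation}
It integrates the raw force signal with a fixed gain, and it does not depend on $U$.

\medskip\noindent\textbf{Theorem 1.} \emph{Run the thermostat from $\rho_0=\pi$. At every time, the conditional density of $x_t$ given the whole past record is $\pi(x-\lambda_t)$. The process $\sqrt r\,(z_t+vt)$ is a standard Brownian motion, and}
\begin{equation}\label{eq:power}
\frac{\W}{t_f}=\Pw(s,v)\equiv(1-s)\langle\Delta U\rangle-|v|^2,\qquad \frac{\I}{t_f}=\frac{1-s}{s}\langle\Delta U\rangle .
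\end{equation}

Given the record, the particle thus looks like one dragged at velocity $v$ through a bath at temperature $sT$. Convexity is not needed, and the posterior may have several peaks. For $U=\kappa y^2/2$, Eq.~\eqref{eq:power} gives $\Pw=\kappa(1-s)-v^2$, in agreement with Refs.~\cite{taghvaei,panizon}.

Feedback loops with Boltzmann-like \emph{stationary} laws are familiar from phase-locked loops \cite{viterbi} and cold damping \cite{kim}. Theorem~1 says more: at the gain $rs$, the record carries no further information about $y_t$. In this it resembles the output theorems for Brownian queues \cite{oconnellyor}, whose product-form laws also hold for general potentials \cite{oconnellortmann}.

\vspace{12pt}
\textbf{Global Optimality.}
Theorem~1 does not show that the thermostat is the best policy. A competitor could deform the belief, or move the particle briefly into a stiff part of the trap, where a force reading locates it more accurately. The next theorem rules out any gain from such strategies.

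Call $U$ \emph{regular} if it is smooth, each of its derivatives of order at least two is bounded, and $\kappa\le\nabla^2U\le K$ for some $\kappa>0$. Its anharmonicity number is
\begin{equation}\label{eq:A}
\A=\Big(\frac K\kappa-\frac12\Big)\left(\frac{\|\nabla^2\Delta U\|}{\kappa^2}+\frac{\|\nabla\Delta U\|\,\|\nabla^3U\|}{\kappa^3}\right),
\end{equation}
where $\|\cdot\|$ is the supremum over space of the operator norm. In physical units the right side is multiplied by $k_BT$. Let $\W^*(t_f,v)$ be the supremum of $\W$ over all policies that meet the deadline constraint $\lambda_{t_f}=vt_f$.

\medskip\noindent\textbf{Theorem 2.} \emph{(a) Let $U$ be regular and let $(1-s)\A\le1$. For every $\rho_0$ and every $v\in\mathbb R^d$, as $t_f\to\infty$,}
\begin{equation}\label{eq:main}
\Pw(s,v)\,t_f-O(\sqrt{t_f})\;\le\;\W^*(t_f,v)\;\le\;\Pw(s,v)\,t_f+O(1).
\end{equation}
\emph{The lower bound is achieved by the thermostat, followed by a drag without feedback during the last $\sqrt{t_f}$ time units. The upper bound holds under the weaker constraint $\E\lambda_{t_f}=vt_f$.}

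\emph{(b) The constant $1$ cannot be raised. For every $A>1$ there are a regular one-dimensional trap with $\A<A$ and a precision $r$ such that $\liminf\W^*(t_f,0)/t_f>\Pw(s,0)$.}
\medskip

Under the hypothesis of part (a), the maximum steady-state power is exactly $\Pw(s,v)$. No expansion in the anharmonicity is involved, and the ratio $K/\kappa$ can be arbitrarily large. Multiplying $U$ by a factor $\Lambda$ divides $\A$ by $\Lambda$. Hence every regular shape is solved at all precisions and velocities once its intensity passes an explicit threshold. At any intensity, it is solved for all sufficiently noisy sensors.

For example, $U=\kappa y^2/2+\kappa\ell^2\ln\cosh(y/\ell)$ has a stiffness that falls from $2\kappa$ to $\kappa$ on the length scale $\ell$. Here $\A=35/(9\kappa\ell^2)$, so it suffices that $\ell$ be twice the thermal length $\sqrt{k_BT/\kappa}$.

The proof, in Appendix~C, avoids the Bellman equation on the space of beliefs. Alongside an arbitrary policy we run a fictitious thermostat, fed by the same record and pulled toward the real trap. A fluctuation relation bounds what the policy can gain from its offset $\delta_t$ relative to this reference. We show that the offset always costs more than it gains, by a fixed multiple of $|\delta_t|^2$.

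In the traps of part (b), $\Pw(s,v)$ is not concave in $v$. An engine required to end where it started then does better by traveling out and back than by holding zero velocity.

\vspace{12pt}
\textbf{A Second Law at the Posterior Temperature.}
For the conversion of information into work, the thermostat is optimal without any convexity or smallness condition.

\medskip\noindent\textbf{Theorem 3.} \emph{Every policy that uses the force sensor satisfies}
\begin{equation}\label{eq:second}
\W+\frac{|\E(x_{t_f}-x_0)|^2}{t_f}\le s\,\I+\const .
\end{equation}
\emph{For the thermostat of Theorem~1 the left side equals $s\,\I$.}
\medskip

The second term on the left is the work spent against the mean drag. The usual second law values a nat at $k_BT$, whereas a nat from this sensor is worth at most $s\,k_BT$. The efficiency $s$, found at maximum power for the harmonic trap in Ref.~\cite{taghvaei}, is therefore an attainable bound that does not depend on the shape of the trap.

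\vspace{12pt}
\textbf{Costly Sensors and Macroscopic Profitability.}
Suppose the precision is chosen in advance, at a cost $\mathcal C(r)$ per unit time. For a regular trap with $\A\le1$, Theorem~2 shows that a positive net power is possible at velocity $v$ exactly when
\begin{equation}
\sup_{0<s<1}\Big[\Pw(s,v)-\mathcal C\big(2(1-s)/s^2\big)\Big]>0 .
\end{equation}
A harmonic trap with $\mathcal C(r)=c\kappa^2r$ gives the envelope $c_{env}(v)$ of Ref.~\cite{panizon}.

For one family of strongly anharmonic traps we can also optimize over the sensor and its schedule. Let $d=1$ and
\begin{equation}\label{eq:logcosh}
U(y)=\frac{f^2}{\kappa}\ln\cosh\frac{\kappa y}{f},\qquad \epsilon=\frac{\kappa}{f^2}.
\end{equation}
The central stiffness is $\kappa$ and the force saturates at $f$. The trap is harmonic as $f\to\infty$ and V-shaped as $\kappa\to\infty$. Since it can outrun the particle, we impose the velocity on the particle.

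A \emph{general sensor} is any causal, possibly vector-valued, response function $H_t(x)$ in Eq.~\eqref{eq:model} with $\E\int|H_t(x_t)|^2dt<\infty$. The agent thus chooses adaptively what to measure, when, and how precisely.

\medskip\noindent\textbf{Theorem 4.} \emph{Take the trap \eqref{eq:logcosh} with any $\kappa,f>0$, let $|v|<f$, and consider policies with $\E(x_{t_f}-x_0)=vt_f$.}

\emph{(a) With the force sensor of any precision, $\W\le\Pw(s,v)t_f+\const$, and}
\begin{equation}
\Pw(s,v)=\kappa\Big(1-\frac{v^2}{f^2}\Big)\frac{1-s}{1+\epsilon s}-v^2 .
\end{equation}

\emph{(b) Let information cost $\theta\in(0,1)$ per nat. Then $\W-\theta\I\le\Pw_{net}\,t_f+\const$, uniformly over all general sensors, where}
\begin{equation}\label{eq:net}
\Pw_{net}=\kappa\Big(1-\frac{v^2}{f^2}\Big)\chi-v^2,\qquad \chi=\Big(\sqrt{1+\theta\epsilon}-\sqrt{\theta+\theta\epsilon}\Big)^2 .
\end{equation}
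\emph{Both rates are attained by the thermostat of Theorem~1. In (b) its precision is fixed by $(1/s+\epsilon)^2=(1+\epsilon)(1/\theta+\epsilon)$.}
\medskip

At this price, no position sensor, nonlinear detector or adaptive schedule in the class outperforms a steady reading of the force. The engine is profitable exactly when $v^2<\kappa\chi/(1+\epsilon\chi)$. As $\theta\to0$ this gives the speed limit $v_{max}^{-2}=\kappa^{-1}+f^{-2}$.

The upper bound in (b) rests on the comparison between the information rate and the passive entropy rate made in Ref.~\cite{leighton}. What Theorem~4 adds is the closed form, and an explicit sensor and controller that attain it for nonlinear dynamics.

\vspace{12pt}
\textbf{The Binary Sensor.}
We finally consider the other sensor of Ref.~\cite{panizon}, which reveals $x_t$ exactly at a cost $C>0$. Nothing is learned between readings. At time $0$ and after each reading, the agent therefore chooses the waiting time and the trap path up to the next reading, using all past data. Let $N$ be the number of readings.

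\medskip\noindent\textbf{Theorem 5.} \emph{Let $d=1$, and let $U$ be even and convex, with $U(0)=0$ and $U''$ nonincreasing in $|y|$. Let $u(t)$ be the mean potential energy at time $t$ of a particle released from the center of the fixed trap. Every policy satisfies}
\begin{equation}\label{eq:binary}
\W-C\,\E N\le\Pw_C\,t_f+\const,\qquad \Pw_C=\sup_{t>0}\frac{u(t)-C}{t}.
\end{equation}
\emph{Let $C_{max}$ be the equilibrium mean of $U$, which lies in $[\frac12,1]$. If $C\ge C_{max}$, then $\Pw_C=0$. If $C<C_{max}$, the supremum is positive and is reached at some $t^*$. The rate $\Pw_C$ is then attained by measuring with period $t^*$, centering the trap on each reading and holding it still in between.}
\medskip

No transport velocity is prescribed here, and the optimal policy has zero mean velocity. For a harmonic trap, $u(t)=(1-e^{-2\kappa t})/2$ gives the Lambert $W$ period and the threshold $k_BT/2$ of Ref.~\cite{panizon}. Softening the trap can raise this threshold by at most a factor of two.

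\vspace{12pt}
\textbf{Conclusion.}
The information thermostat does not depend on Gaussian beliefs. With a force sensor, the quantity it holds fixed is the temperature of the posterior, and one linear law does this for all the trap shapes considered here. That law maximizes the steady-state power in regular traps with $(1-s)\A\le1$, and in log-cosh traps of any strength. These cases provide exact non-Gaussian benchmarks for experiments and for numerical POMDP solvers.

Several problems remain open. Theorem~2 keeps the precision constant in time and does not determine the exact cost of the deadline. Our assumptions exclude traps of finite depth or unbounded curvature. We have also not found the optimal policy for a noisy position sensor, or for the traps of Theorem~2(b).

\appendix

\section*{A. An Entropy Inequality for Feedback Control}

Time integrals run over $[0,t_f]$. Inside them, fields are evaluated at the particle, and $U$ and its derivatives at $y_t$.

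A \emph{test field} is a causal vector field $b_t(x)$, of class $C^1$ in $x$, with $\E\int(|b_t(x_t)|^2+\|\nabla b_t\|)\,dt<\infty$. A \emph{test vector} is a causal $g_t$ with $\E\int|g_t|^2dt<\infty$. A \emph{test density} is a positive probability density $q(x)$, depending on the seed and the full record, with $\E|\ln q(x_{t_f})|<\infty$. We set
\[
L(q)=\E\big[\ln\rho_0(x_0)-\ln q(x_{t_f})\big].
\]

\subsection*{The Fluctuation Relation}

The first lemma is a relation of Sagawa--Ueda type \cite{sagawa}. It gives a variational form of the entropy balance of a filter \cite{mitter,taghvaei} and requires no regularity of the posterior.

\medskip\noindent\textbf{Lemma 1.} \emph{For a general sensor and test objects $b,g,q$,}
\begin{equation}\label{eq:entropy}
\E\int\Big[\dv b-\tfrac14|\nabla U+b|^2\Big]dt\le\frac r2\,\E\int|H-g|^2dt+L(q).
\end{equation}

\noindent\emph{Proof.} Define
\begin{equation}\label{eq:sigma}
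\begin{split}
\sigma={}&\ln\frac{\rho_0(x_0)}{q(x_{t_f})}+\int\Big[\tfrac14|\nabla U+b|^2-\dv b+\tfrac r2|H-g|^2\Big]dt\\
&-\frac1{\sqrt2}\int(\nabla U+b)\cdot dB+\sqrt r\int(H-g)\cdot dB' .
\end{split}
\end{equation}
Let $M$ be the stochastic exponential of $\int(\nabla U+b)\cdot dB/\sqrt2-\sqrt r\int H\cdot dB'$, and let $\mathcal E=\exp(r\int g\cdot dz-\frac r2\int|g|^2dt)$. Substituting $dz$ from Eq.~\eqref{eq:model} gives
\[
e^{-\sigma}=M_{t_f}\;\mathcal E\;\frac{q(x_{t_f})}{\rho_0(x_0)}\,\exp\int\dv b\,dt .
\]
We set $\mathcal E=0$ on records for which $\int(|b_t(0)|+\|\nabla b_t\|+|g_t|^2)dt=\infty$. These records have probability zero.

Let $\tau_n$ be the first time at which $\int_0^t(|\nabla U+b|^2+|H|^2)$ reaches $n$, with $\tau_n=\infty$ if this does not happen by $t_f$. Change the measure with the density $M_{\tau_n\wedge t_f}$. By Girsanov's theorem there are then independent Brownian motions $\tilde B,\tilde B'$, independent of $x_0$ and of the seed, such that on $\{\tau_n>t_f\}$
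\[
z=r^{-1/2}\tilde B',\qquad dx_t=b_t(x_t)\,dt+\sqrt2\,d\tilde B_t .
\]

Fix the seed, $\tilde B$ and $\tilde B'$, with $\mathcal E\neq0$. This fixes $b$ and $q$. The last equation defines a $C^1$ diffeomorphism $x_0\mapsto x_{t_f}$, whose Jacobian is $\exp\int\dv b\,dt$ by Liouville's formula. Write the integrand on $\{\tau_n>t_f\}$ in terms of this map, drop the indicator of that event, and integrate over $x_0$ by a change of variables. Letting $n\to\infty$ by monotone convergence, we obtain for every measurable $\Phi\ge0$
\begin{equation}\label{eq:FT}
\E\big[e^{-\sigma}\Phi(x_{t_f},z)\big]\le\E_0\Big[\mathcal E\int q(x)\Phi(x,z)\,dx\Big].
\end{equation}
Under $\E_0$, the process $\sqrt r\,z$ is a standard Brownian motion independent of the seed.

A stochastic exponential has mean at most one, so $\Phi=1$ gives $\E e^{-\sigma}\le1$. Jensen's inequality gives $\E\sigma\ge0$. The stochastic integrals in Eq.~\eqref{eq:sigma} have mean zero, and Eq.~\eqref{eq:entropy} follows. \hfill$\square$

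\subsection*{The Force Sensor}

We use the notation
\begin{equation}
G=\nabla U+v,\qquad \St[\xi]=s\dv\xi-G\cdot\xi,\qquad \nu=1+rs=\frac{2-s}{s}.
\end{equation}
In particular $\St[p]=-G\cdot p$ for a constant vector $p$, and $\St[G]=s\Delta U-|G|^2$.

\medskip\noindent\textbf{Lemma 2.} \emph{For the force sensor, any number $j>0$, any test field $\Theta$, any test vector $p$ and any test density $q$,}
\begin{equation}\label{eq:key}
\E\int\St[jG+\Theta+p]\,dt\le\frac1{2j}\,\E\int\big(|\Theta|^2+|p|^2\big)dt+\frac{js}{\nu}L(q).
\end{equation}
\emph{This remains true if $v$ is replaced by a test vector $v_t$.}

\medskip\noindent\emph{Proof.} Put $\xi=[(2-s)\Theta+sp]/(2j)$. Apply Lemma~1 with $b=-\nabla U+\frac2s(G+\xi)$ and $g=-v-p/j$, and multiply by $s^2$. Since $rs^2/2=1-s$,
\[
\E\int\Big[s(2-s)\dv G+2s\dv\xi-|G+\xi|^2-(1-s)\big|G+p/j\big|^2\Big]dt\le s^2L(q).
\]
We have $2\xi+2(1-s)p/j=(2-s)(\Theta+p)/j$. The integrand therefore equals
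\[
\frac{2-s}{j}\,\St[jG+\Theta+p]-\Big(|\xi|^2+\frac{1-s}{j^2}|p|^2\Big).
\]
Expanding $\xi$ gives
\[
|\xi|^2+\frac{1-s}{j^2}|p|^2=\frac{2-s}{4j^2}\Big(2|\Theta|^2+2|p|^2-s|\Theta-p|^2\Big).
\]
Dropping the last term and multiplying the inequality by $j/(2-s)$ proves the claim. No derivative of $v$ was used. \hfill$\square$

\section*{B. The Boltzmann Posterior and the Second Law}

\subsection*{Proof of Theorem 1}

Under the thermostat,
\begin{equation}\label{eq:closed}
dy_t=-\nu G(y_t)\,dt+\sqrt2\,dB_t-s\sqrt r\,dB'_t .
\end{equation}
The drift is Lipschitz, so there is a unique strong solution and the thermostat is a policy. The noise has variance $2+rs^2=2\nu s$ per unit time and coordinate. For $U_v(y)=U(y)+v\cdot y$, It\^o's formula gives
\begin{equation}\label{eq:itoU}
dU_v(y_t)=\nu\,\St[G]\,dt+G\cdot\big(\sqrt2\,dB-s\sqrt r\,dB'\big).
\end{equation}

In Eq.~\eqref{eq:sigma} take $b=-\nabla U+2G/s$, $g=-v$ and $q=\pi(\cdot-\lambda_{t_f})$. Then
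\[
s\,\sigma=U_v(y_{t_f})-U_v(y_0)-\nu\int\St[G]\,dt-\int G\cdot\big(\sqrt2\,dB-s\sqrt r\,dB'\big),
\]
which vanishes by Eq.~\eqref{eq:itoU}.

With $\sigma=0$, Eq.~\eqref{eq:FT} says that the law of $(x_{t_f},z)$ is dominated by a second probability law. Under that law $\sqrt r(z_t+vt)$ is a Brownian motion and, given $z$, the position has density $\pi(\cdot-\lambda_{t_f})$. A probability law dominated by another is equal to it. Since $t_f$ is arbitrary, the first two claims follow.

In particular $y_t$ has density $\pi$ at all times. Integration by parts gives $\langle G\rangle=0$ and $\langle|G|^2\rangle=s\langle\Delta U\rangle$. Hence $\langle h\rangle=\langle\Delta U\rangle-\langle|G|^2\rangle-|v|^2=\Pw(s,v)$. Also $\hat H_t=-v$, so $\I/t_f=\frac r2\langle|G|^2\rangle$. This proves Eq.~\eqref{eq:power}. \hfill$\square$

\subsection*{Proof of Theorem 3}

Take $v_t=-\hat H_t$, so that $G=\nabla U+v_t$ has conditional mean zero. Then
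\[
\E h=\E\big[\Delta U-|G|^2-|v_t|^2\big]=\frac1s\,\E\,\St[G]+\frac{1-s}{s}\,\E|G|^2-\E|v_t|^2 .
\]
The middle term integrates to $s\I$. Apply Lemma~2 with $j=1/s$, $\Theta=p=0$ and $q\propto e^{-\nu U(x-\lambda_{t_f})}$. It bounds the integral of the first term by $L(q)/\nu=\E U(y_{t_f})+\const$. Equation~\eqref{eq:work} now gives
\[
\W+\E\int|v_t|^2dt\le s\I+\const .
\]
Since $\E\int v_t\,dt=\E(x_{t_f}-x_0)$, the Cauchy--Schwarz inequality yields Eq.~\eqref{eq:second}. The equality for the thermostat follows from Eq.~\eqref{eq:power}. \hfill$\square$

\section*{C. Global Optimality of the Thermostat}

In this Appendix $U$ is regular and $v$ is constant.

\subsection*{The Poisson Equation}

The following bounds are known as Stein factors \cite{mackey}. We include the argument in order to fix the constants.

\medskip\noindent\textbf{Lemma 3.} \emph{Let $\varphi$ be smooth, with bounded derivatives of each positive order. There is a function $w$ of the same class, depending linearly on $\varphi$, such that}
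\[
\St[\nabla w]=\langle\varphi\rangle-\varphi,\qquad \|\nabla w\|\le\frac{\|\nabla\varphi\|}{\kappa},\qquad \|\nabla^2w\|\le\frac{\|\nabla^2\varphi\|}{2\kappa}+\frac{\|\nabla\varphi\|\,\|\nabla^3U\|}{2\kappa^2}.
\]

\noindent\emph{Proof.} Let $Y^y_t$ solve $dY=-G(Y)dt+\sqrt{2s}\,dB$ from $Y_0=y$. Its generator is $\St[\nabla\,\cdot\,]$ and its stationary density is $\pi$. Solutions with the same noise approach each other at rate at least $\kappa$. Hence
\[
w(y)=\int_0^\infty\big[\E\varphi(Y^y_t)-\langle\varphi\rangle\big]dt
\]
converges.

The first two derivatives $J,J_2$ of $Y^y_t$ with respect to $y$ solve $\dot J=-\nabla^2U\,J$ and $\dot J_2=-\nabla^2U\,J_2-\nabla^3U[J,J]$. Therefore
\[
\|J\|\le e^{-\kappa t},\qquad \|J_2\|\le\|\nabla^3U\|\,\frac{e^{-\kappa t}-e^{-2\kappa t}}{\kappa}.
\]
Each higher derivative solves the same damped equation, forced by products of at least two lower derivatives. By induction it is uniformly $O(e^{-\kappa t})$.

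We may thus differentiate under the integral, which gives the regularity of $w$ and the two bounds. The backward Kolmogorov equation gives $\St[\nabla w]=\langle\varphi\rangle-\varphi$. \hfill$\square$

\subsection*{Decomposition of the Heat}

Assume $(1-s)\A\le1$. We may take $K>\kappa$, because a trap with $K=\kappa$ is harmonic and has $\A=0$ for any larger $K$. Define
\begin{equation}
\Gamma=\frac K\kappa,\qquad \omega=\frac1{2\Gamma-1},\qquad n=\frac{2\Gamma}{\Gamma-1}>2,\qquad \eta=n\omega,\qquad \bar\kappa=\frac{K+\kappa}2 .
\end{equation}
Let $w$ be given by Lemma~3 for $\varphi=(1-s)\Delta U$. The hypothesis gives
\begin{equation}\label{eq:wbound}
\|\nabla^2w\|\le\frac{\kappa(1-s)\A}{2\Gamma-1}\le\kappa\omega .
\end{equation}
Set
\[
V(y)=\eta\,U_v(y)+w(y)-\langle\nabla w\rangle\cdot y,\qquad F=2v+\langle\nabla w\rangle .
\]
The function $V$ is uniformly convex:
\begin{equation}\label{eq:Vbound}
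\kappa\omega(n-1)\le\nabla^2V\le\kappa\omega(n\Gamma+1).
\end{equation}

Substituting $\nabla U=G-v$ gives $h=(1-s)\Delta U-|v|^2+\St[G-2v]$. The Poisson equation turns this into $h=\Pw+\St[G-2v-\nabla w]$, where $\Pw=\Pw(s,v)$. Equivalently,
\begin{equation}\label{eq:heat}
h=\Pw+F\cdot G+\St\big[(1+\eta)G-\nabla V\big].
\end{equation}

\subsection*{The Reference Thermostat}

Take any policy. Define the causal process $m_t$ by $m_0=0$ and the linear equation
\begin{equation}
dm_t=v\,dt+rs\,(dz_t+v\,dt)+\nu\bar\kappa\,\delta_t\,dt,\qquad \delta_t=\lambda_t-m_t .
\end{equation}
By Gr\"onwall's inequality, $x_t$, $m_t$ and $\delta_t$ have bounded second moments on $[0,t_f]$. The process $x_t-m_t=y_t+\delta_t$ has drift $-\nu G(y_t)-\nu\bar\kappa\delta_t$ and the same noise as Eq.~\eqref{eq:closed}. It\^o's formula therefore gives
\begin{equation}\label{eq:itoV}
\frac{\E V(x_{t_f}-m_{t_f})-\E V(x_0)}{\nu}=\E\int\Big(\St[\nabla V+D]-\bar\kappa\,\delta_t\cdot(\nabla V+D)\Big)(y_t)\,dt ,
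\end{equation}
where
\[
D(y)=\nabla V(y+\delta_t)-\nabla V(y).
\]

Next we write $-\bar\kappa\delta_t\cdot\nabla V$ in the form $\St[\cdot]$. Recall that $\nabla V=\eta G+\nabla w-\langle\nabla w\rangle$. Let $p=\bar\kappa\eta\delta_t$. Let $e$ be the gradient of the function that Lemma~3 assigns to $\varphi=\bar\kappa\delta_t\cdot\nabla w$. By Lemma~3 and Eq.~\eqref{eq:wbound},
\begin{equation}\label{eq:pe}
-\bar\kappa\,\delta_t\cdot\nabla V=\St[p+e],\qquad |e|\le\bar\kappa\omega|\delta_t| .
\end{equation}
The field $e$ is linear in $\delta_t$, and both $D+e$ and its gradient are bounded by $\const\,|\delta_t|$. Thus $D+e$ is a test field.

Add Eq.~\eqref{eq:itoV} to the mean time integral of Eq.~\eqref{eq:heat}. The terms $\St[\nabla V]$ cancel, and Eq.~\eqref{eq:pe} gives
\[
\E\int(h-F\cdot G)\,dt+\frac{\E V(x_{t_f}-m_{t_f})}{\nu}=\Pw t_f+\E\int\Big(\St\big[(1+\eta)G+D+e+p\big]-\bar\kappa\,\delta_t\cdot D\Big)dt+\const .
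\]
Apply Lemma~2 with $j=1+\eta$, $\Theta=D+e$ and
\[
q(x)\propto\exp\big[-V(x-m_{t_f})/(js)\big].
\]
This density is normalizable by Eq.~\eqref{eq:Vbound}. For this choice $(js/\nu)L(q)=\E V(x_{t_f}-m_{t_f})/\nu+\const$, which cancels the boundary term on the left. We obtain
\begin{equation}\label{eq:almost}
\E\int(h-F\cdot G)\,dt\le\Pw t_f+\frac{1}{2(1+\eta)}\,\E\int R\,dt+\const,
\end{equation}
with
\[
R=|D+e|^2+|p|^2-2(1+\eta)\bar\kappa\,\delta_t\cdot D .
\]

\subsection*{The Sign of the Remainder}

We show that $R\le-\bar\kappa^2\omega^2|\delta_t|^2$ at every point. Write $D=\bar\kappa\omega\,Q\delta_t$, where $\bar\kappa\omega\,Q$ is the average of $\nabla^2V$ over the segment from $y$ to $y+\delta_t$. The matrix $Q$ is symmetric. By Eq.~\eqref{eq:Vbound}, each of its eigenvalues $\mu$ satisfies
\begin{equation}\label{eq:mu}
\frac{2}{\Gamma-1}=\frac{2(n-1)}{\Gamma+1}=n-2\;\le\;\mu\;\le\;\frac{2(n\Gamma+1)}{\Gamma+1}=n+2 .
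\end{equation}

Use $|D+e|^2\le(1+1/n)|D|^2+(1+n)|e|^2$ and $|p|=n\bar\kappa\omega|\delta_t|$. With $\delta_i$ the components of $\delta_t$ in an orthonormal eigenbasis of $Q$,
\[
\frac{R}{\bar\kappa^2\omega^2}\le\sum_i\delta_i^2\Big[\Big(1+\frac1n\Big)\mu_i^2+1+n+n^2-2\Big(\frac1\omega+n\Big)\mu_i\Big].
\]
Since $1/\omega=2\Gamma-1$, the bracket equals
\[
\Big(1+\frac1n\Big)(\mu_i-n)^2+1-4(\Gamma-1)\mu_i .
\]
By Eq.~\eqref{eq:mu} and $n>2$, this is at most $6+1-8=-1$, as claimed.

\subsection*{The Upper Bound}

Equation~\eqref{eq:model} gives $\E\int G\,dt=vt_f-\E(\lambda_{t_f}+y_{t_f}-x_0)$. Insert this and Eq.~\eqref{eq:almost} into Eq.~\eqref{eq:work}. The terms containing $y_{t_f}$ combine into $-\E[U(y_{t_f})+F\cdot y_{t_f}]$, which is bounded above because $U$ is uniformly convex. Hence every policy satisfies
\begin{equation}\label{eq:final}
\W\le\Pw\,t_f-F\cdot(\E\lambda_{t_f}-vt_f)-\frac{\bar\kappa^2\omega^2}{2(1+\eta)}\,\E\int|\lambda_t-m_t|^2dt+\const .
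\end{equation}
This proves the upper bound in Theorem~2(a). It also shows that policies which meet the constraint and achieve the optimal power must follow their reference thermostat, with a time-averaged mean square offset tending to zero.

\subsection*{Meeting the Deadline}

This step holds for every regular trap. Run the thermostat from any initial law with a finite second moment. Compare it with a copy $(y',\lambda')$ started from $\pi$ and driven by the same noise. Equation~\eqref{eq:closed} gives $|y_t-y'_t|\le e^{-\nu\kappa t}|y_0-y'_0|$. Since $|\nabla h(y)|\le\const\,(1+|y|)$, the mean heat absorbed up to time $t$ is $\Pw t+O(1)$.

The difference $\lambda_t-\lambda'_t=rs\int_0^t[G(y)-G(y')]\,dt'$ is bounded in mean square. By Theorem~1, $\lambda'_t-vt$ is a multiple of a Brownian motion. Hence $\E|\lambda_t-vt|^2=O(1+t)$.

At $t_1=t_f-\sqrt{t_f}$, switch off the feedback and move the trap with the constant velocity $v_1=(vt_f-\lambda_{t_1})/\sqrt{t_f}$. Then $\lambda_{t_f}=vt_f$ and $\E|v_1|^2=O(1)$. During this stage, uniform convexity gives
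\[
\frac{d}{dt}\E|y_t|^2\le-\kappa\,\E|y_t|^2+\const\,\big(1+\E|v_1|^2\big).
\]
So $\E|y_t|^2$, $\E|h(y_t)|$ and $\E U(y_t)$ stay bounded, and $\W\ge\Pw t_f-O(\sqrt{t_f})$. This completes the proof of part (a).

\subsection*{Sharpness of the Constant}

Fix $\beta$ with $2<\beta<2A$. For $0<a<1$ consider the regular trap
\[
U(y)=\frac{y^2}{2}+\frac{a^2}{\beta}\cos\big(y\sqrt{\beta/a}\big).
\]
It has $\kappa=1-a$, $K=1+a$, $\|U'''\|^2=a\beta$ and $\|U''''\|=\beta$. Thus $\A\to\beta/2$ as $a\to0$, and we fix $a$ so that $\A<A$.

The function $h$ is even, and $h''(0)=\beta-2(1-a)^2>0$. Choose $y_*\ne0$ with $h(y_*)>h(0)$, and put $v_*=-U'(y_*)$. As $s\to0$, the density \eqref{eq:pi} concentrates at the point where $U'=-v$. Hence $\Pw(s,\pm v_*)\to h(y_*)$ and $\Pw(s,0)\to h(0)$.

For small $s$ we therefore have $\Pw(s,v_*)=\Pw(s,-v_*)>\Pw(s,0)$. Run the policy of the previous subsection at velocity $v_*$ for half of the time, and at $-v_*$ for the other half. The trap returns to the origin and $\W\ge\Pw(s,v_*)t_f-O(\sqrt{t_f})$. This proves part (b). \hfill$\square$

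\section*{D. The Saturating Trap}

We prove Theorem~4. The trap \eqref{eq:logcosh} satisfies $U''=\kappa-\epsilon U'^2$. With $\kappa_v=\kappa(1-v^2/f^2)$, this reads
\begin{equation}\label{eq:ric}
U''=\kappa_v+2\epsilon vG-\epsilon G^2 .
\end{equation}
The velocity constraint is equivalent to $\E\int G\,dt=0$.

\subsection*{Fixed Precision}

Let $j=(1+\epsilon)/(1+\epsilon s)$. By Eq.~\eqref{eq:ric}, the coefficient of $G^2$ in
\[
h-j\,\St[G]=(1-js)U''-(G-v)^2+jG^2
\]
is $-\epsilon(1-js)-1+j=0$. The expression therefore equals $(1-js)\kappa_v-v^2$ plus a constant multiple of $G$. Averaging it in $\pi$ identifies the constant term with $\Pw(s,v)$. Since $1-js=(1-s)/(1+\epsilon s)$, this is the stated formula.

Lemma~2 with $\Theta=p=0$ and $q\propto\exp[-\nu U(x-\lambda_{t_f})/(js)]$ gives $j\,\E\int\St[G]\,dt\le\E U(y_{t_f})+\const$. Inserting this into Eq.~\eqref{eq:work} proves the bound in (a). The rate is attained by Theorem~1.

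\subsection*{General Sensors}

Define $s$ by $(1/s+\epsilon)^2=(1+\epsilon)(1/\theta+\epsilon)$. Then $0<s<1$, because $\theta<1$. Put $\nu=2/s-1$. Apply Lemma~1 with $b=-U'+2G/s$, $g=\hat H$ and $q\propto e^{-U(x-\lambda_{t_f})/\theta}$:
\begin{equation}\label{eq:passive}
\theta\,\E\int\Big(\nu U''-\frac{G^2}{s^2}\Big)dt\le\theta\,\I+\E U(y_{t_f})+\const .
\end{equation}
The constant does not depend on the sensor.

By Eq.~\eqref{eq:ric}, the coefficient of $G^2$ in $h-\theta(\nu U''-G^2/s^2)$ is
\[
-\epsilon(1-\theta\nu)-1+\frac{\theta}{s^2}=\theta\Big[\Big(\frac1s+\epsilon\Big)^2-\epsilon(1+\epsilon)\Big]-(1+\epsilon)=0 .
\]
The expression therefore equals $(1-\theta\nu)\kappa_v-v^2$ plus a constant multiple of $G$. Moreover
\[
1-\theta\nu=1+\theta+2\theta\epsilon-2\sqrt{(1+\theta\epsilon)(\theta+\theta\epsilon)}=\chi .
\]
Equations~\eqref{eq:work} and \eqref{eq:passive} now give $\W-\theta\I\le\Pw_{net}t_f+\const$.

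For the thermostat with this value of $s$, Theorem~1 gives $\langle\nu U''-G^2/s^2\rangle=(1/s-1)\langle U''\rangle=\I/t_f$. Hence $\W-\theta\I=\Pw_{net}t_f$. \hfill$\square$

\section*{E. The Binary Sensor in a Softening Trap}

\subsection*{No Trap Motion Improves Localization}

Let $U$ be as in Theorem~5, and let $Y_t$ be the position of a particle released from the center of the fixed trap. The next lemma uses mirror coupling \cite{lindvall}, in the spirit of the modulus-of-continuity estimates of Ref.~\cite{andrews}.

\medskip\noindent\textbf{Lemma 4.} \emph{For a deterministic starting point $x_0$ and a deterministic square-integrable trap path,}
\[
\Prob(|x_t-a|<\ell)\le\Prob(|Y_t|<\ell)\qquad\text{for all }t>0,\ a\in\mathbb R,\ \ell>0 .
\]

\noindent\emph{Proof.} The laws of $x_t$ and $Y_t$ have no atoms, by Girsanov's theorem. For fixed noise, $x_0\mapsto x_t$ is an increasing homeomorphism. Its inverse sends $\xi_0$ to $\xi_t$, where
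\[
d\xi_\tau=U'(\xi_\tau-\lambda_{t-\tau})\,d\tau+\sqrt2\,d\hat B_\tau
\]
and $\hat B_\tau=B_{t-\tau}-B_t$ is a Brownian motion. If $\xi^\pm$ start at $a\pm\ell$, then
\begin{equation}\label{eq:dual}
\Prob(|x_t-a|<\ell)=\Prob(\xi^+_t>x_0)-\Prob(\xi^-_t>x_0).
\end{equation}

The right side involves only the separate laws of $\xi^+$ and $\xi^-$. We may therefore drive them with opposite noises until they meet, and with equal noises afterwards. The right side is then at most the probability that they have not met by time $t$.

Before they meet, the half-distance $\zeta=(\xi^+-\xi^-)/2$ has noise $\sqrt2\,d\hat B$. Its drift is half the integral of $U''$ over an interval of length $2\zeta$. This is at most $U'(\zeta)$, because $U''$ is even and nonincreasing in $|y|$. By pathwise comparison, $\zeta\le\bar\zeta$ until the meeting, where $d\bar\zeta=U'(\bar\zeta)\,d\tau+\sqrt2\,d\hat B$ and $\bar\zeta_0=\ell$. Hence Eq.~\eqref{eq:dual} is at most $\Prob(\bar\zeta>0\text{ on }[0,t])$.

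When $\lambda\equiv0$ and $a=x_0=0$, we have $\xi^+=-\xi^-=\bar\zeta$ until the meeting. Both inequalities are then equalities, so the bound equals $\Prob(|Y_t|<\ell)$. \hfill$\square$

\subsection*{Proof of Theorem 5}

The function $h=U''-U'^2$ is even, nonincreasing in $|y|$ and bounded above. Its superlevel sets are centered intervals, so Lemma~4 gives $\E h(x_t-\lambda_t)\le\E h(Y_t)$. By It\^o's formula, $\int_0^t\E h(Y_\tau)\,d\tau=u(t)$.

Consider the interval that begins at time $0$ or at a reading. Condition on the past, including the true position at its start. The length $t$ of the interval and the trap path on it are then fixed, and the future noise is independent of them. The conditional mean heat on this interval is therefore at most $u(t)\le C+\Pw_Ct$.

If $\E N=\infty$ there is nothing to prove, since $h$ is bounded above. Otherwise, summing over the $N+1$ intervals gives
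\[
\E\int h\,dt\le C(\E N+1)+\Pw_Ct_f .
\]
Equation~\eqref{eq:binary} follows from Eq.~\eqref{eq:work} and $U\ge0$.

Apply Lemma~4 with $\lambda\equiv0$ and $a=0$, and average over an equilibrium starting point. Since $U$ is nondecreasing in $|y|$, this gives $u(t)\le C_{max}$. Convergence of $Y_t$ to equilibrium and Fatou's lemma then give $u(t)\to C_{max}$.

Thus $\Pw_C=0$ for $C\ge C_{max}$. For $C<C_{max}$, the continuous function $(u(t)-C)/t$ is positive somewhere, tends to $-\infty$ as $t\to0$, and tends to $0$ as $t\to\infty$. It has a positive maximum at some $t^*$. Recentering with period $t^*$ yields a mean net gain $u(t^*)-C$ in each full cycle, and so attains $\Pw_C$.

Finally, $U'$ is nondecreasing and concave on $[0,\infty)$ with $U'(0)=0$, so $yU'(y)/2\le U(y)\le yU'(y)$. The equilibrium mean of $yU'(y)$ is $1$. Hence $\frac12\le C_{max}\le1$. \hfill$\square$

\end{document}
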